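\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{open}[thm]{Open problem}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\PM}{\mathsf{P}}
\newcommand{\PiM}{\mathsf{\Pi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_A}

\title{Gaussian Extremality for Gibbs Samplers: variance and entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

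\begin{document}
\maketitle

\begin{abstract}
The convergence rates of Gibbs samplers can be computed for every scan when the target is Gaussian, and in few other cases. We prove that the Gaussian rates are the exact worst case among targets with given, sufficiently weak, pairwise dependence.

Consider a connected target, for instance one with a positive density, on a product of $d$ Polish spaces. Suppose that coordinates $i$ and $j$, given all the others, are at least as hypercontractive as a Gaussian pair with correlation $R_{ij}\ge0$, and that the matrix $R$ has largest eigenvalue $\lambda<1$. Then every scan chosen independently of the state, whether deterministic, random or blocked, contracts relative entropy at least as fast as it does for $\mathcal N(0,(I-R)^{-1})$. The same holds for the variance if $R_{ij}$ bounds the cosine of the Friedrichs angle of the pair. In particular, a sweep in any order contracts by the factor $\lambda^2$, whatever the dimension.

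The main tool is a trickle-down theorem for entropy. Under the same assumptions, it shows that two-coordinate entropy inequalities pass to all marginals of the target with the Gaussian constants.
\end{abstract}

\section{Introduction}

A Gibbs sampler simulates a distribution $\pi$ on a product of $d$ spaces by redrawing coordinates from their conditional laws. The method originates in statistical physics, and since \citet{GG} and \citet{GS} it has been a standard tool of Bayesian computation. To run it one has to fix a scan. The \emph{random scan} $\PM_{\rm RSG}$ redraws coordinate $i$ with probability $w_i$, and a \emph{deterministic scan} $\PM_{\rm DSG}$ sweeps through the coordinates in a fixed order. Random orders, repeated updates and overlapping blocks are also used.

\citet{CLM} proved that either all random and deterministic scans have a spectral gap or none does. They regard the updates as orthogonal projections and bound the gaps through the generalized Friedrichs angle of $d$ subspaces. That quantity is an affine function of the gap of the uniform random scan, so it is no easier to evaluate. For a Gaussian target, on the other hand, the rate of a scan is a computation with $d\times d$ matrices \citep{Amit,RS}, and the resulting formulas serve as a heuristic for tuning samplers of other targets \citep{CLR}. We show that these formulas become rigorous bounds once the angles between \emph{two} subspaces at a time are suitably controlled. We also show that this geometric principle holds for relative entropy, where no Hilbert space is available.

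For $S\subset[d]=\{1,\dots,d\}$ let $\PM_S$ be the operator that redraws the block $S$. By a \emph{scan} we mean a finite word $\omega=(S_1,\dots,S_n)$ of blocks, possibly random and of random length, chosen independently of the chain. Given $\omega$, an initial density $f$ with respect to $\pi$ is transformed into $\PM_\omega f=\PM_{S_n}\cdots\PM_{S_1}f$. For $H=\Var$ or $H=\Ent$, the \emph{contraction coefficient} $\eta_H(\pi,\omega)$ is the smallest $\eta$ such that
\[
\E\,H(\PM_\omega f)\le\eta\,H(f)\qquad\text{whenever }H(f)<\infty .
\]
The expectation is over $\omega$. By convexity, the transition kernel $P$ of the scan satisfies $\KL(\mu P\,|\,\pi)\le\eta_{\Ent}(\pi,\omega)\KL(\mu\,|\,\pi)$.

A pair $(Y,Z)$ of random variables is called \emph{$\rho$-hypercontractive} if
\begin{equation}\label{eq:hc}
\E f(Y)g(Z)\le\|f(Y)\|_p\|g(Z)\|_q\qquad\text{for all }p,q\ge1\text{ with }(p-1)(q-1)\ge\rho^2
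\end{equation}
and all bounded $f,g\ge0$. A Gaussian pair with correlation $\rho$ has this property \citep{Nelson}. We assume that $\pi$ is \emph{connected}. This irreducibility condition is defined in Section~\ref{sec:prelim}, and it holds if $\pi$ has a positive density with respect to a product measure.

\begin{thm}\label{thm:main}
Let $d\ge2$ and let $\pi$ be connected. Let $R$ be a symmetric $d\times d$ matrix with nonnegative entries, zero diagonal and largest eigenvalue $\lambda<1$. Consider either of the following cases.
\begin{enumerate}[(i)]
\item $H=\Ent$, and for all $i\neq j$ the conditional law of $(X_i,X_j)$ given the other coordinates is almost surely $R_{ij}$-hypercontractive.
\item $H=\Var$, and $\|\PM_i\PM_j-\PM_{\{i,j\}}\|_{L^2(\pi)}\le R_{ij}$ for all $i\ne j$.
\end{enumerate}
Put $\gamma_R=\mathcal N(0,(I-R)^{-1})$. Then for every scan $\omega$,
\[
\eta_H(\pi,\omega)\;\le\;\eta_H(\gamma_R,\omega)\;=\;\big\|\E\,G_\omega^*G_\omega\big\|_A .
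\]
Here $G_\omega$ is the block Gauss--Seidel matrix of the word $\omega$ for $A=I-R$, and the adjoint and the norm refer to the inner product $x^{\mathsf T}Ay$ on $\R^d$.
\end{thm}

The law $\gamma_R$ satisfies both hypotheses. So a single target is the worst one for all scans at once, and no bound in terms of $R$ can be better. Nothing is assumed about convexity, the size of the coordinate spaces, the smallest conditional probability or the degrees of an interaction graph. The following explicit bounds are consequences.

\begin{cor}\label{cor:main}
In either case of Theorem~\ref{thm:main}:
\begin{enumerate}[(i)]
\item every scan that always visits all coordinates, in particular each of the $d!$ deterministic scans, has $\eta_H\le\lambda^2$;
\item the random scan has $\eta_H\le1-\lambda_{\min}(WA)$, where $W=\mathrm{diag}(w_1,\dots,w_d)$; for uniform weights this bound is $1-(1-\lambda)/d$;
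\item every scan that visits each coordinate with probability at least $\alpha$ has $\eta_H\le1-(1-\lambda)\alpha$.
\end{enumerate}
\end{cor}

For entropy, part (ii) gives approximate tensorization with constant $1/(1-\lambda)$. Part (iii) gives the general block factorization of \citet{CP} with the same constant. In Section~\ref{sec:appl} we verify the hypothesis for bounded interactions on arbitrary spaces and for smooth, possibly nonconvex, potentials. For example, for the Ising model with couplings $J_{ij}$ and arbitrary external fields one can take $R_{ij}=\tanh|J_{ij}|$.

The proof has two parts. First, Theorem~\ref{thm:trickle} shows that the two-coordinate inequalities are inherited by every marginal of $\pi$, with the partial correlations of the corresponding marginal of $\gamma_R$. We prove this by running a three-coordinate sampler whose next update is selected according to its current law. Second, we interpret these inequalities as a deformed submodularity. This yields a concave function on $\R^d$ through which every scan of $\pi$ can be compared with the Gauss--Seidel iteration.

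For the variance, part of this picture is known. \citet{Kassabov}, sharpening \citet{DJ}, bounded the distance to an intersection of subspaces in terms of their pairwise angles. His result contains the variance case of Corollary~\ref{cor:main}(ii) and of Theorem~\ref{thm:trickle}. The latter is also a partite form of the trickle-down theorem of \citet{Oppenheim}. \citet{LO} obtained rapid mixing of the random scan on finite spaces from the same spectral condition on pairwise influences. For the projection viewpoint see also \citet{DKS}, \citet{BGM} and \citet{QW}. The comparison of scans in \citet{CLM} was sharpened by \citet{GM}, who also showed that a loss depending on $d$ is unavoidable for general targets. It was extended to other samplers by \citet{MH} and \citet{KJQ}. All these arguments use the geometry of $L^2$.

For entropy, approximate tensorization under weak dependence was proved by \citet{Marton13,Marton19} and \citet{CMT}. The local-to-global theorems of \citet{CLV} and \citet{BCC} need bounded degrees and bounded marginals, while entropic independence \citep{AJKPV} is usually verified through spectral information under all external fields. \citet{CS} derive entropy factorizations from curvature, including sharp ones for Gaussian free fields. \citet{ALZ} treat the random scan for log-concave targets, and \citet{BR} derive mixing bounds for deterministic scans on finite spaces from approximate tensorization. Spectral conditions on the Dobrushin matrix give total variation bounds for both scans \citep{Hayes,DGJ}. To our knowledge, neither the entropy case of Theorem~\ref{thm:trickle} nor the comparison for general scans in Theorem~\ref{thm:main} was known.

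Angles carry no sign, so our criterion ignores cancellations between interactions.

\begin{open}\label{op}
Is there a local criterion for general targets which gives the Gaussian rates for all scans and includes precision matrices with off-diagonal entries of both signs?
\end{open}

Section~\ref{sec:prelim} sets up the notation and the Gaussian geometry. Section~\ref{sec:main} contains the trickle-down theorem and the proofs of the results above. Section~\ref{sec:appl} gives criteria for hypercontractivity, a mixing bound and Brascamp--Lieb inequalities. Section~\ref{sec:op} discusses the assumptions and Open problem~\ref{op}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $\X=\X_1\times\dots\times\X_d$ be a product of Polish spaces and let $X\sim\pi$. We write $X_{-S}$ for the coordinates outside $S$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Braces are omitted in subscripts, as in $\PM_{ij}$ and $\PM_{T\cup i}$. The set of bounded nonnegative measurable functions on $\X$ is denoted by $\B$.

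\medskip\noindent\textbf{Gibbs samplers targeting $\pi$.} The operator $\PM_Sf=\E[f(X)\,|\,X_{-S}]$ is the orthogonal projection onto the subspace $M_S\subset L^2(\pi)$ of functions of $X_{-S}$. Thus $\PM_\emptyset=I$, and $\PM_{[d]}=\PiM$ with $\PiM f=\pi(f)$. For $T\subset S$ we have $\PM_S\PM_T=\PM_T\PM_S=\PM_S$. We call $\pi$ \emph{connected} if
\begin{equation}\label{eq:conn}
\bigcap_{i\in S}M_i=M_S\qquad\text{for every nonempty }S\subset[d].
\end{equation}
By Fubini's theorem, this holds if $\pi$ is equivalent to a product measure. On a finite space it says that the random scan is irreducible on the support of $\pi$, and stays so when some coordinates are fixed. Under \eqref{eq:conn}, $\|\PM_i\PM_j-\PM_{ij}\|$ is the cosine of the Friedrichs angle between $M_i$ and $M_j$.

\medskip\noindent\textbf{Variance and entropy.} Let $H(f)=\pi(\Phi(f))-\Phi(\pi(f))$, where $\Phi(t)=t^2$ for $H=\Var$ and $\Phi(t)=t\log t$, $t\ge0$, for $H=\Ent$. For disjoint $S,T$ and $f\in\B$ put
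\[
D_{S|T}(f)=H(\PM_Tf)-H(\PM_{T\cup S}f),\qquad D_S=D_{S|\emptyset}.
\]
By Jensen's inequality, $D_{S|T}(f)$ is nonnegative and increases with $S$. For each $m>0$ there is $c_m>0$ such that $\Phi(t)-c_mt^2$ is convex on $[0,m]$. Therefore
\begin{equation}\label{eq:strong}
D_S(f)\ge c_m\|f-\PM_Sf\|^2\qquad\text{if }0\le f\le m .
\end{equation}

For $0\le\rho<1$ and $a,b\ge0$ define
\begin{equation}\label{eq:F}
F_\rho(a,b)=\frac{a^2+b^2+2\rho ab}{1-\rho^2}=a^2+\frac{(b+\rho a)^2}{1-\rho^2}.
\end{equation}
This is nondecreasing in $a$, $b$ and $\rho$. For distinct $i,j\notin T$, we say that the \emph{angle inequality} holds for $(i,j\,|\,T)$ with constant $\rho$ if, on $\B$,
\begin{equation}\label{eq:angle}
D_{ij|T}\le F_\rho\Big(\sqrt{D_{i|T}},\sqrt{D_{j|T}}\Big).
\end{equation}
An equivalent form is
\begin{equation}\label{eq:linear}
\frac{D_{ij|T}-D_{j|T}}{p}+\frac{D_{ij|T}-D_{i|T}}{q}\le D_{ij|T}
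\qquad\text{for }p=1+\rho t,\ q=1+\rho/t\text{ and all }t>0 .
\end{equation}
Indeed, multiplying \eqref{eq:linear} by $pq$ gives $(1-\rho^2)D_{ij|T}\le pD_{i|T}+qD_{j|T}$, and the infimum over $t$ gives \eqref{eq:angle}.

The hypotheses (i) and (ii) of Theorem~\ref{thm:main} enter only through the next lemma. Its entropy case is one direction of a standard duality; see \citet{AG} and \citet{CC}.

\begin{lemma}\label{lem:pair}
In either case of Theorem~\ref{thm:main}, the angle inequality holds for $(i,j\,|\,\emptyset)$ with constant $R_{ij}$.
\end{lemma}

\begin{proof}
Take $p,q$ as in \eqref{eq:linear} with $\rho=R_{ij}$.

In case (i), fix the other coordinates and let $\nu$ be the conditional law of $(X_i,X_j)$. By homogeneity we may assume $\nu(f)=1$. Put $a=\PM_jf$, a function of $x_i$, and $b=\PM_if$, a function of $x_j$. Jensen's inequality and \eqref{eq:hc} give
\[
\tfrac1p\nu(a\log a)+\tfrac1q\nu(b\log b)-\nu(f\log f)=\nu\Big(f\log\frac{a^{1/p}b^{1/q}}f\Big)\le\log\nu(a^{1/p}b^{1/q})\le0 .
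\]
Undoing the normalization and integrating over the other coordinates yields \eqref{eq:linear}.

In case (ii), put $g=f-\PM_{ij}f$, $a=\PM_jg$ and $b=\PM_ig$. The left side of \eqref{eq:linear} is
\[
s=\|a\|^2/p+\|b\|^2/q=\langle g,\,a/p+b/q\rangle .
\]
Since $\langle a,b\rangle\le\rho\|a\|\|b\|$ and $\rho^2=(p-1)(q-1)$, the arithmetic--geometric mean inequality gives $\|a/p+b/q\|^2\le s$. Hence $s\le\|g\|\sqrt s$, that is, $s\le\|g\|^2=D_{ij}(f)$.
\end{proof}

\noindent\textbf{Geometry.} The matrix $A=I-R$ is positive definite. Equip $\R^d$ with $\ip xy=x^{\mathsf T}Ay$. The standard basis vectors $e_i$ then have length one, and $\ip{e_i}{e_j}=-R_{ij}$ for $i\neq j$. Let $G_S$ be the orthogonal projection onto $\{e_i:i\in S\}^\perp$. The vector $G_Sz$ agrees with $z$ outside $S$ and satisfies $(AG_Sz)_i=0$ for $i\in S$, so $G_S$ is a block Gauss--Seidel step. For a word $\omega$ put
\[
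G_\omega=G_{S_n}\cdots G_{S_1},\qquad\text{so that}\qquad G_\omega^*=G_{S_1}\cdots G_{S_n}.
\]

For distinct $i,j\notin T$ define
\[
e_{i|T}=\frac{G_Te_i}{\|G_Te_i\|_A},\qquad R^T_{ij}=-\ip{e_{i|T}}{e_{j|T}} .
\]
The vectors $e_{i|T}$, $i\notin T$, are linearly independent. The numbers $R_{ij}^T$ are the partial correlations of the marginal of $\gamma_R$ on the coordinates outside $T$. The Gram--Schmidt procedure gives
\begin{equation}\label{eq:GS}
e_{j|T\cup i}=\frac{e_{j|T}+R^T_{ij}\,e_{i|T}}{\sqrt{1-(R^T_{ij})^2}},\qquad
R^{T\cup k}_{ij}=\frac{R^T_{ij}+R^T_{ik}R^T_{jk}}{\sqrt{1-(R^T_{ik})^2}\sqrt{1-(R^T_{jk})^2}} .
\end{equation}
By induction, $0\le R^T_{ij}<1$, and $e_{i|T}$ is a nonzero combination of $e_1,\dots,e_d$ with nonnegative coefficients. Consider the cone and its interior
\[
\cone=\{z:\ip z{e_i}\ge0\text{ for all }i\},\qquad\cone^\circ=\{z:\ip z{e_i}>0\text{ for all }i\}.
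\]
It follows that $\ip z{e_{i|T}}$ is nonnegative on $\cone$ and positive on $\cone^\circ$. Since $G_T$ is self-adjoint,
\begin{equation}\label{eq:cone}
G_T\cone\subset\cone,\qquad\text{and for }z\in\cone^\circ:\quad\ip{G_Tz}{e_j}=0\iff j\in T .
\end{equation}

\begin{lemma}\label{lem:gauss}
The law $\gamma_R$ is connected and satisfies hypotheses (i) and (ii) of Theorem~\ref{thm:main}. In both cases $\eta_H(\gamma_R,\omega)\ge\|\E\,G_\omega^*G_\omega\|_A$.
\end{lemma}

\begin{proof}
The density is positive. Given the other coordinates, $(X_i,X_j)$ is Gaussian with correlation $R_{ij}$. Nelson's theorem gives (i). The maximal correlation of a Gaussian pair is the absolute value of its correlation, which gives (ii).

The functions $\ell_z(x)=\ip zx$ have covariances $\gamma_R(\ell_z\ell_{z'})=\ip z{z'}$, and $\ell_z\in M_S$ exactly when $G_Sz=z$. Hence $\PM_S\ell_z=\ell_{G_Sz}$. Likewise, the densities $f_z=\exp(\ell_z-\|z\|_A^2/2)$ satisfy $\PM_Sf_z=f_{G_Sz}$. It remains to note that $\Var(\ell_z)=\|z\|_A^2$ and $\Ent(f_z)=\|z\|_A^2/2$, and to optimize over $z$.
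\end{proof}

\section{Contraction coefficients of Gibbs Samplers}\label{sec:main}

We begin with the passage from conditional laws to marginals. Throughout this section $R$ is a matrix as in Theorem~\ref{thm:main}, and $H$ is either $\Var$ or $\Ent$.

\begin{thm}[Trickle-down]\label{thm:trickle}
Let $\pi$ be connected. Suppose that for all $i\ne j$ the angle inequality holds for $(i,j\,|\,\emptyset)$ with constant $R_{ij}$, where $\lambda<1$. Then for every $T$ and all distinct $i,j\notin T$ it holds for $(i,j\,|\,T)$ with constant $R^T_{ij}$.
\end{thm}

If all the constants equal $\rho$, then integrating out one coordinate replaces them by $\rho/(1-\rho)$. This is the formula of \citet{Oppenheim}, now valid for entropy.

The proof is by induction on $|T|$, and the inductive step involves only three further coordinates. Fix $T$ and three indices outside it, which we label $1,2,3$. Assume that the angle inequality holds for $(a,b\,|\,T)$ with constant $\rho_{ab}=R^T_{ab}$ for all distinct $a,b\in\{1,2,3\}$. Abbreviate $\tilde\PM_S=\PM_{T\cup S}$ and $\tilde D_S=D_{S|T}$.

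Choose symmetric $s_{ab}>\rho_{ab}$ for $a\neq b$, and $s_{aa}=0$, such that the $3\times3$ matrix $I-s$ is positive definite. This is possible because the Gram matrix of $e_{1|T},e_{2|T},e_{3|T}$ is positive definite. Let
\[
Q(r)=r^{\mathsf T}(I-s)^{-1}r,\qquad r\in\R^3 .
\]
Since $(I-s)^{-1}=\sum_{n\ge0}s^n$ has nonnegative entries, $Q$ is nondecreasing in each variable on $[0,\infty)^3$. Expanding $Q(r-r_k(I-s)e_k)$ shows that, for all $r\in\R^3$ and $k\in\{1,2,3\}$,
\begin{equation}\label{eq:square}
Q(r)=r_k^2+Q(r'),\qquad\text{where }r'_k=0\text{ and }r_a'=r_a+s_{ak}r_k\text{ for }a\ne k .
\end{equation}
For $f\in\B$ with $f=\tilde\PM_kf$ we define a potential by
\[
\Psi_k(f)=Q(r),\qquad\text{where }r_k=0\text{ and }r_a=\sqrt{(1-s_{ak}^2)\tilde D_{ak}(f)}\text{ for }a\ne k .
\]
Put $c_a=\sqrt{1-s_{a3}^2}$ for $a=1,2$, and $s'=(s_{12}+s_{13}s_{23})/(c_1c_2)$. By the Schur complement formula, $s'<1$ and
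\begin{equation}\label{eq:schur}
Q(c_1x,c_2y,0)=F_{s'}(x,y),\qquad\text{so}\qquad\Psi_3(f)=F_{s'}\Big(\sqrt{\tilde D_{13}(f)},\sqrt{\tilde D_{23}(f)}\Big).
\end{equation}
Analogous formulas hold for $\Psi_1$ and $\Psi_2$. The next lemma says that one of the two available updates lowers the potential by at least as much as it lowers $H$.

\begin{lemma}\label{lem:step}
There is $\delta>0$, depending only on $\rho$ and $s$, with the following property. If $k\in\{1,2,3\}$ and $f=\tilde\PM_kf\in\B$, then for some $a\ne k$,
\[
\tilde D_a(f)+\Psi_a(\tilde\PM_af)\le\Psi_k(f)\qquad\text{and}\qquad\tilde D_a(f)\ge\delta\,\Psi_k(f).
\]
\end{lemma}

\begin{proof}
By symmetry we may take $k=3$. For $a=1,2$ put
\[
x_a=\sqrt{\tilde D_{a3}(f)},\qquad h_a=\sqrt{\tilde D_a(f)},\qquad y_a=\sqrt{x_a^2-h_a^2},
\]
and rotate the vector $(h_a,y_a)$ by setting
\[
\xi_a=s_{a3}h_a-c_ay_a,\qquad m_a=c_ah_a+s_{a3}y_a .
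\]
Then
\begin{equation}\label{eq:rot}
\xi_a^2+m_a^2=x_a^2,\qquad0\le m_a\le x_a,\qquad h_a=s_{a3}\xi_a+c_am_a .
\end{equation}
After exchanging the labels $1$ and $2$ if necessary, assume $\xi_1\ge\xi_2$. We show that $a=1$ has both properties.

Since $\tilde D_3(f)=0$, the angle inequality for $(a,3\,|\,T)$ gives $h_a\ge\sqrt{1-\rho_{a3}^2}\,x_a$, and hence $y_a\le\rho_{a3}x_a$. Thus
\[
\xi_a\ge\Big(s_{a3}\sqrt{1-\rho_{a3}^2}-\rho_{a3}\sqrt{1-s_{a3}^2}\Big)x_a\ge\delta_0x_a
\]
for some $\delta_0>0$, because $s_{a3}>\rho_{a3}$. Consequently $h_1\ge\xi_1\ge\delta_0\max(x_1,x_2)$. By \eqref{eq:schur}, $\Psi_3(f)\le2\max(x_1,x_2)^2/(1-s')$, and the second assertion follows.

Let $g=\tilde\PM_1f$. Then $\tilde D_{13}(g)=x_1^2-h_1^2=y_1^2$. The angle inequality for $(1,2\,|\,T)$ and \eqref{eq:F} give
\[
\tilde D_{12}(g)=\tilde D_{12}(f)-h_1^2\le\frac{(h_2+s_{12}h_1)^2}{1-s_{12}^2}.
\]
By \eqref{eq:rot} and $\xi_2\le\xi_1$ we have $h_2\le b$, where $b=s_{23}\xi_1+c_2x_2$. We now use the monotonicity of $Q$, then \eqref{eq:square} with $k=1$, and then \eqref{eq:square} with $k=3$:
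\begin{align*}
h_1^2+\Psi_1(g)&\le h_1^2+Q(0,\ b+s_{12}h_1,\ c_1y_1)\\
&=Q(h_1,\ b,\ -\xi_1)\\
&=\xi_1^2+Q(c_1m_1,\ c_2x_2,\ 0)=\xi_1^2+F_{s'}(m_1,x_2).
\end{align*}
Finally, $F_{s'}(x_1,x_2)-F_{s'}(m_1,x_2)\ge x_1^2-m_1^2=\xi_1^2$. So the last expression is at most $F_{s'}(x_1,x_2)=\Psi_3(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trickle}]
In the setting above, we have to prove the angle inequality for $(1,2\,|\,T\cup3)$. Both of its sides are unchanged when $f$ is replaced by $\tilde\PM_3f$, so let $f=\tilde\PM_3f\in\B$.

Start from $f_0=f$ and $k_0=3$. Let $k_{n+1}$ be the index that Lemma~\ref{lem:step} provides for $(f_n,k_n)$, and let $f_{n+1}=\tilde\PM_{k_{n+1}}f_n$. With $\psi_n=\Psi_{k_n}(f_n)$, the lemma reads
\[
\delta\psi_n\le H(f_n)-H(f_{n+1})\le\psi_n-\psi_{n+1}.
\]
Hence $\psi_n\to0$ geometrically, and $H(f)-H(f_n)\le\psi_0$ for every $n$.

We have $0\le f_n\le\sup f$. By \eqref{eq:schur} and its analogues, $\tilde D_a(f_n)\le\psi_n$ for $a=1,2,3$. By \eqref{eq:strong}, the norms $\|f_n-\tilde\PM_af_n\|$ therefore tend to zero geometrically. Thus $(f_n)$ converges in $L^2(\pi)$, and its limit $f_\infty$ is fixed by $\tilde\PM_1$, $\tilde\PM_2$ and $\tilde\PM_3$. Connectedness and the identity $\tilde\PM_{123}f_n=\tilde\PM_{123}f$ give
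\[
f_\infty=\tilde\PM_{123}f_\infty=\tilde\PM_{123}f .
\]
By bounded convergence $H(f_n)\to H(f_\infty)$, so
\[
D_{12|T\cup3}(f)=H(f)-H(f_\infty)\le\psi_0=F_{s'}\Big(\sqrt{D_{1|T\cup3}(f)},\sqrt{D_{2|T\cup3}(f)}\Big).
\]
As $s_{ab}\downarrow\rho_{ab}$, we have $s'\to R_{12}^{T\cup3}$ by \eqref{eq:GS}.
\end{proof}

We turn to the comparison of scans. For the rest of the section we work under the assumptions of Theorem~\ref{thm:main}, so that Lemma~\ref{lem:pair} and Theorem~\ref{thm:trickle} apply.

For an ordering $\sigma=(i_1,\dots,i_d)$ of $[d]$ let $T_k=\{i_1,\dots,i_{k-1}\}$, $1\le k\le d+1$. The vectors $e_{i_k|T_k}$, $1\le k\le d$, form an orthonormal basis. For $f\in\B$, $z\in\cone^\circ$ and $u\in\R^d$ define
\[
t_k=\frac{\ip u{e_{i_k|T_k}}}{\ip z{e_{i_k|T_k}}},\qquad
L_\sigma(f,z;u)=\sum_{k=1}^dt_k\,D_{i_k|T_k}(f),\qquad
\Lambda(f,z;u)=\min_\sigma L_\sigma(f,z;u).
\]
Each $L_\sigma$ is linear in $u$ and nonnegative for $u\in\cone$. So $\Lambda$ is continuous, concave and positively homogeneous in $u$, and it does not decrease when an element of $\cone$ is added to $u$. For $u=z$ the sums telescope:
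\begin{equation}\label{eq:diag}
\Lambda(f,z;z)=H(f).
\end{equation}
When $R=0$, the angle inequalities say that $S\mapsto D_S(f)$ is submodular. In that case $\Lambda$ is a form of the extension of \citet{Lovasz}, and the next lemma is the optimality of the greedy algorithm of \citet{Edmonds}.

\begin{lemma}\label{lem:sort}
The minimum defining $\Lambda(f,z;u)$ is attained by an ordering with $t_1\le\dots\le t_d$.
\end{lemma}

\begin{proof}
Among the minimizing orderings choose one for which $(t_1,\dots,t_d)$ is lexicographically smallest. Suppose that $t_k>t_{k+1}$. Write $T=T_k$, $j=i_k$ and $i=i_{k+1}$. For $a\in\{i,j\}$ put $\zeta_a=\ip z{e_{a|T}}>0$ and $\theta_a=\ip u{e_{a|T}}/\zeta_a$. Let
\[
p=1+R^T_{ij}\,\zeta_j/\zeta_i,\qquad q=1+R^T_{ij}\,\zeta_i/\zeta_j .
\]
By \eqref{eq:GS}, $t_k=\theta_j$ and $t_{k+1}=\theta_j-(\theta_j-\theta_i)/p$. Hence $\theta_i<\theta_j$.

Now exchange $i$ and $j$ in the ordering. The two ratios become $\theta_i$ and $\theta_i+(\theta_j-\theta_i)/q$, and the other terms of $L_\sigma$ do not change. The sum of the two affected terms changes from
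\[
\theta_jD_{ij|T}-(\theta_j-\theta_i)\frac{D_{ij|T}-D_{j|T}}p
\qquad\text{to}\qquad
\theta_iD_{ij|T}+(\theta_j-\theta_i)\frac{D_{ij|T}-D_{i|T}}q .
\]
The first expression minus the second equals
\[
(\theta_j-\theta_i)\Big[D_{ij|T}-\frac{D_{ij|T}-D_{j|T}}p-\frac{D_{ij|T}-D_{i|T}}q\Big].
\]
This is nonnegative by Theorem~\ref{thm:trickle} in the form \eqref{eq:linear}. So the new ordering is also a minimizer. It has the same $t_1,\dots,t_{k-1}$ and a smaller $t_k$, which is a contradiction.
\end{proof}

The following lemma trades an update of the sampler for a Gauss--Seidel step.

\begin{lemma}\label{lem:transport}
Let $S\subset[d]$, $f\in\B$ and $u\in\cone$. If $z,z'\in\cone^\circ$ and $G_Sz=G_Sz'$, then
\[
\Lambda(\PM_Sf,z';u)\le\Lambda(f,z;G_Su).
\]
\end{lemma}

\begin{proof}
By continuity we may assume $u\in\cone^\circ$. Let $\sigma$ be the ordering given by Lemma~\ref{lem:sort} for $\Lambda(f,z;G_Su)$. Since $G_Su\in\cone$, its ratios satisfy $0=:t_0\le t_1\le\dots\le t_d$. Expanding in the basis $(e_{i_k|T_k})_k$ and summing by parts, we get
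\[
G_Su=\sum_{k=1}^d(t_k-t_{k-1})\,G_{T_k}z .
\]
Let $m$ be the first index with $t_m>0$, or $m=d+1$ if there is none. By \eqref{eq:cone}, the right side is orthogonal to $e_j$ exactly when $j\in T_m$, and the left side exactly when $j\in S$. Hence $T_m=S$, that is, $\sigma$ lists the block $S$ first.

We compare $L_\sigma(f,z;G_Su)$ with $L_\sigma(\PM_Sf,z';u)$ term by term. For $k<m$ both terms vanish: the first because $t_k=0$, and the second because $D_{i_k|T_k}(\PM_Sf)=0$. For $k\ge m$ we have $T_k\supset S$. Then $D_{i_k|T_k}(\PM_Sf)=D_{i_k|T_k}(f)$, and the ratios agree because $G_Se_{i_k|T_k}=e_{i_k|T_k}$. Therefore
\[
\Lambda(\PM_Sf,z';u)\le L_\sigma(\PM_Sf,z';u)=L_\sigma(f,z;G_Su)=\Lambda(f,z;G_Su).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f\in\B$ and $z\in\cone^\circ$, and fix a word $\omega=(S_1,\dots,S_n)$. For $0<\varepsilon<1$ put $z_0=z$ and
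\[
z_k=(1-\varepsilon)G_{S_k}z_{k-1}+\varepsilon z_{k-1}.
\]
Then $z_k\in\cone^\circ$ and $G_{S_k}z_k=G_{S_k}z_{k-1}$. By \eqref{eq:diag} and $n$ applications of Lemma~\ref{lem:transport},
\[
H(\PM_\omega f)=\Lambda(\PM_\omega f,z_n;z_n)\le\Lambda(f,z;G_\omega^*z_n).
\]
Letting $\varepsilon\to0$, we obtain
\[
H(\PM_\omega f)\le\Lambda(f,z;G_\omega^*G_\omega z).
\]
Now let $\omega$ be random and put $K=\E\,G_\omega^*G_\omega$. Concavity of $\Lambda$ gives $\E\,H(\PM_\omega f)\le\Lambda(f,z;Kz)$.

It remains to choose $z$. Take $\eta>\|K\|_A$ and $z_*\in\cone^\circ$, and let $z=\sum_{l\ge0}\eta^{-l}K^lz_*$. Since $K\cone\subset\cone$, we have $z\in\cone^\circ$. Moreover $\eta z-Kz=\eta z_*\in\cone$. Hence
\[
\E\,H(\PM_\omega f)\le\Lambda(f,z;Kz)\le\Lambda(f,z;\eta z)=\eta H(f).
\]
Let $\eta\downarrow\|K\|_A$. For entropy, the inequality extends to unbounded $f$ by applying it to $\min(f,m)$ and using Fatou's lemma. For the variance, it extends to $L^2(\pi)$ by adding constants and by density. Thus $\eta_H(\pi,\omega)\le\|K\|_A$. By Lemma~\ref{lem:gauss}, this bound applies to $\gamma_R$ and is attained there.
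\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $G_iz=z-(Az)_ie_i$, the random scan has $K=\sum_iw_iG_i=I-WA$. This proves (ii).

For (i) and (iii) we may increase the off-diagonal entries of $R$ slightly and pass to the limit. So assume that they are positive, and let $v$ be a positive vector with $Rv=\lambda v$. Inequalities between vectors are meant entrywise. The matrix $A_{SS}^{-1}=\sum_{n\ge0}R_{SS}^n$ has nonnegative entries, and
\[
(G_Sz)_S=A_{SS}^{-1}R_{SS^c}z_{S^c},\qquad(v-G_Sv)_S=(1-\lambda)A_{SS}^{-1}v_S .
\]
So $G_S$ has nonnegative entries and $G_Sv\le v$. If $0\le z\le v$, then $0\le G_Sz\le v$, and for $i\in S$,
\[
(G_Sz)_i=(RG_Sz)_i\le\lambda v_i .
\]
It follows that every word satisfies $G_\omega v\le v$, with $(G_\omega v)_i\le\lambda v_i$ at each coordinate that it visits.

In case (i) we apply this to $\omega$ and to its reversal, and get $Kv\le\lambda^2v$. In case (iii) we apply it to their concatenation, and get $Kv\le(1-(1-\lambda)\alpha)v$. A nonnegative matrix with $Kv\le\eta v$ has spectral radius at most $\eta$. Since $K$ is self-adjoint, its spectral radius is $\|K\|_A$.
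\end{proof}

\begin{remark}
Let $G$ be the Gauss--Seidel matrix of a deterministic scan. Theorem~\ref{thm:main} applied to $n$ sweeps gives the factor $\|G^n\|_A^2$. So the asymptotic rates are dominated as well. In case (ii), the spectral radius of $\PM_{\rm DSG}-\PiM$ is at most that of $G$, which is the Gaussian rate of \citet{RS}. In case (i), its square bounds the asymptotic rate of decay of relative entropy.
\end{remark}

\section{Criteria, mixing times and Brascamp--Lieb inequalities}\label{sec:appl}

Property \eqref{eq:hc} does not depend on the parametrization of $Y$ or $Z$, and it is preserved under taking independent copies. We give two ways of verifying it.

If $\pi$ has a positive density, also denoted by $\pi$, with respect to a product measure, put
\[
\Delta_{ij}=\sup\log\frac{\pi(x_i,x_j,x_{-ij})\,\pi(x_i',x_j',x_{-ij})}{\pi(x_i,x_j',x_{-ij})\,\pi(x_i',x_j,x_{-ij})},
\]
where the supremum is over all the arguments. A law $\nu$ on a Euclidean space satisfies $\mathrm{LSI}(\kappa)$ if $\KL(\mu\,|\,\nu)\le\frac1{2\kappa}\int|\nabla\log\frac{d\mu}{d\nu}|^2d\mu$ for all $\mu$ with a positive locally Lipschitz density $d\mu/d\nu$.

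\begin{prop}\label{prop:criteria}
The conditional law of $(X_i,X_j)$ given the other coordinates is almost surely $\rho$-hypercontractive in each of the following cases.
\begin{enumerate}[(a)]
\item $\pi$ has a positive density, $\Delta_{ij}<\infty$ and $\rho=\tanh(\Delta_{ij}/4)$.
\item The $\X_k$ are Euclidean spaces and $\pi\propto e^{-U}$ with $U$ smooth. All full conditionals of $X_i$ and $X_j$ satisfy $\mathrm{LSI}(\kappa_i)$ and $\mathrm{LSI}(\kappa_j)$ respectively, $\|\nabla_i\nabla_jU\|_{\rm op}\le L_{ij}$, and $\rho=L_{ij}/\sqrt{\kappa_i\kappa_j}<1$.
\end{enumerate}
\end{prop}

The proof uses the nonlinear power method, as in \citet{GHT}. A related Lipschitz contraction underlies the work of \citet{CS}. The assumptions in (b) are those of \citet{OR}.

\begin{proof}
Let $(Y,Z)$ have the conditional law in question. By continuity it suffices to treat $p,q>1$ with $(p-1)(q-1)>\rho^2$. Given a positive function $g_0$, define
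\[
f_n(y)=\E[g_n(Z)\,|\,Y=y]^{1/(p-1)},\qquad g_{n+1}(z)=\E[f_n(Y)\,|\,Z=z]^{1/(q-1)} .
\]
Let $N(f,g)=\E f(Y)g(Z)/(\|f\|_p\|g\|_q)$. By H\"older's inequality, $f_n$ maximizes $N(\cdot,g_n)$ and $g_{n+1}$ maximizes $N(f_n,\cdot)$. Hence $N(f,g_0)\le N(f_n,g_n)$ for all $f$ and $n$. It is enough to show that $N(f_n,g_n)\to1$ for all $g_0$ in a class that is dense among the nonnegative functions of $L^q$.

(a) Let $\log g_0$ be bounded. By the theorem of \citet{Birkhoff}, a positive kernel with cross-ratios at most $e^{\Delta}$ contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$. Conditional expectations fix the constants, so
\[
\operatorname{osc}\log f_n\le\frac{\rho}{p-1}\operatorname{osc}\log g_n,\qquad
\operatorname{osc}\log g_{n+1}\le\frac{\rho}{q-1}\operatorname{osc}\log f_n ,
\]
where $\operatorname{osc}=\sup-\inf$. Both oscillations tend to zero, and hence $N(f_n,g_n)\to1$.

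(b) Let $\log g_0$ be bounded and Lipschitz. Since $L_{ij}^2<\kappa_i\kappa_j$, the law of $(Y,Z)$ satisfies a logarithmic Sobolev inequality \citep[Theorem~1]{OR}. So it has Gaussian tails, as do its conditionals.

Suppose that $\log g$ is Lipschitz. Let $\nu_y$ be the law of $Z$ given $Y=y$, and let $\nu^g_y\propto g\,\nu_y$. Differentiation under the integral, justified by the Gaussian tails, gives
\[
\nabla_y\log\nu_y(g)=\int\nabla_yU\,d\nu_y-\int\nabla_yU\,d\nu_y^g .
\]
The length of this vector is at most $L_{ij}W_1(\nu_y^g,\nu_y)$, where $W_1$ is the Wasserstein distance. By \citet{OV}, $\mathrm{LSI}(\kappa_j)$ implies $W_1^2\le2\KL/\kappa_j$. Using $\mathrm{LSI}(\kappa_j)$ once more, we get $W_1(\nu_y^g,\nu_y)\le\operatorname{Lip}(\log g)/\kappa_j$. Hence
\[
\operatorname{Lip}\log f_n\le\frac{L_{ij}}{\kappa_j(p-1)}\operatorname{Lip}\log g_n,\qquad
\operatorname{Lip}\log g_{n+1}\le\frac{L_{ij}}{\kappa_i(q-1)}\operatorname{Lip}\log f_n .
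\]
In particular all the norms above are finite, and both Lipschitz constants tend to zero. After rescaling so that $f_n(0)=g_n(0)=1$, dominated convergence gives $N(f_n,g_n)\to1$.
\end{proof}

In case (a) we obtain a bound that is uniform in the starting point.

\begin{cor}\label{cor:mix}
Let $\pi$ have a positive density with all $\Delta_{ij}$ finite. Suppose that the matrix with zero diagonal and off-diagonal entries $\tanh(\Delta_{ij}/4)$ has largest eigenvalue $\lambda<1$. Then for every deterministic scan, every $x\in\X$ and every $n\ge0$,
\[
2\,\|P_{\rm DSG}^{n+1}(x,\cdot)-\pi\|_{TV}^2\le\KL\big(P_{\rm DSG}^{n+1}(x,\cdot)\,|\,\pi\big)\le\lambda^{2n}\sum_{i<j}\Delta_{ij}.
\]
\end{cor}

\begin{proof}
Label the coordinates in the order of the scan. After one sweep, the density with respect to $\pi$ at $y$ is
\[
\prod_{i=1}^d\frac{\pi(y_i\,|\,y_{<i},x_{>i})}{\pi(y_i\,|\,y_{<i})}.
\]
Changing coordinate $j$ alters the conditional density of coordinate $i$ by a factor of at most $e^{\Delta_{ij}}$. Each denominator is an average of its numerator over $x_{>i}$. So the density is at most $\exp\sum_{i<j}\Delta_{ij}$. Now apply Proposition~\ref{prop:criteria}(a), Corollary~\ref{cor:main}(i) and Pinsker's inequality.
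\end{proof}

For the Ising model $\pi(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i)$ on $\{-1,1\}^d$ we have $\Delta_{ij}=4|J_{ij}|$. In the Curie--Weiss case $J_{ij}=\beta/d$ this gives $\lambda\le\beta$. So the criterion covers the whole high-temperature range $0\le\beta<1$, and every sweep contracts relative entropy by $\beta^2$, for all fields.

Theorem~\ref{thm:main} also transfers the Brascamp--Lieb inequalities for coordinate blocks from $\gamma_R$ to $\pi$.

\begin{cor}\label{cor:BL}
Assume case (i) of Theorem~\ref{thm:main}, and let $\alpha_S\ge0$ for $S\subset[d]$. If the inequality
\[
\nu\Big(\prod_Sg_S^{\alpha_S}\Big)\le\prod_S\nu(g_S)^{\alpha_S}\qquad\text{for all nonnegative integrable functions }g_S\text{ of }x_{-S}
\]
holds for $\nu=\gamma_R$, then it holds for $\nu=\pi$.
\end{cor}

\begin{proof}
Put $K=\sum_S\alpha_SG_S$. Testing the Gaussian inequality on $g_S=\exp(\ell_{G_Sz})$ gives $\|Kz\|_A^2\le\ip z{Kz}$, so $\|K\|_A\le1$. Apply Theorem~\ref{thm:main} to a single block chosen with probability proportional to $\alpha_S$. This gives $\sum_S\alpha_S\Ent(\PM_Sf)\le\Ent(f)$.

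By approximation, assume that every $\log g_S$ is bounded. Let $f=Z^{-1}\prod_Sg_S^{\alpha_S}$, with $Z$ chosen so that $\pi(f)=1$. The variational formula for entropy yields
\[
\Ent(f)+\log Z=\sum_S\alpha_S\,\pi(\PM_Sf\cdot\log g_S)\le\sum_S\alpha_S\big(\Ent(\PM_Sf)+\log\pi(g_S)\big).
\]
Hence $\log Z\le\sum_S\alpha_S\log\pi(g_S)$.
\end{proof}

\section{On the assumptions and Open problem~\ref{op}}\label{sec:op}

\begin{remark}
Inequality \eqref{eq:linear} with $T=\emptyset$ says that random scans restricted to the pair $\{i,j\}$ contract conditional variance or entropy at least as fast as for a Gaussian pair with correlation $R_{ij}$. So Theorem~\ref{thm:main} is a local-to-global principle. For connected targets and $\lambda<1$, the Gaussian comparison for two-coordinate random scans implies the comparison for all scans.
\end{remark}

The next three examples show that none of the assumptions can be dropped.

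\begin{example}[Connectedness]
Let $\pi$ be uniform on $\{(0,0,0),(1,1,1)\}$. Every two-coordinate conditional law is a point mass, so hypotheses (i) and (ii) hold with $R=0$. But no single-coordinate update ever moves the chain.
\end{example}

\begin{example}[Friedrichs angles do not control entropy]
Let $X_1\le X_2$ take values in $\{0,1\}$, with $\pi(X_1=1)=\delta^{1+\varepsilon}$ and $\pi(X_2=1)=\delta$. This target is connected, and the correlation of $X_1$ and $X_2$ is at most $\delta^{\varepsilon/2}$. Start at $(1,1)$, update $X_2$ and then $X_1$. The resulting law is $\pi(\cdot\,|\,X_2=1)$. So the relative entropy falls from $(1+\varepsilon)\log(1/\delta)$ only to $\log(1/\delta)$. Thus $\eta_{\Var}$ can be arbitrarily close to $0$ while $\eta_{\Ent}$ is arbitrarily close to $1$.
\end{example}

\begin{example}[The threshold $\lambda=1$]
Suppose that $\lambda\ge1$. For $0<t<1/\lambda$ the target $\gamma_{tR}$ satisfies hypotheses (i) and (ii) with the matrix $R$. Its uniform random scan has spectral gap $(1-t\lambda)/d$, which tends to zero as $t\uparrow1/\lambda$. So $R$ alone gives no positive lower bound on the gap.
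\end{example}

The condition $\lambda<1$ is not necessary for an individual target to converge quickly. Consider the Gaussian law whose precision matrix has ones on the diagonal and $1/2$ elsewhere. Its pairwise constants equal $1/2$, so $\lambda=(d-1)/2$. Nevertheless its uniform random scan has spectral gap $1/(2d)$. By the last example, a criterion that covers this target must use more information than the pairwise constants. This is the difficulty in Open problem~\ref{op}.

\end{document}
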